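\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{mathptmx}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Rate}{\mathcal R}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\trans}{^{\!\top}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{\bf Network Synthesis without Independent Edges: The Minimax Cost of Learning and Tracking Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

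\begin{abstract}
\noindent
Predictive synthesis forecasts a dynamic network by combining community, geometric and degree mechanisms with changing weights. Its existing tracking guarantee needs conditionally independent edges and a given pool of fitted agents. We remove both requirements. The snapshots may be any $T$ graphs on $n$ nodes with spectral norm $O(n\rho)$, where $\rho$ is the density scale. The benchmark is the best synthesis in hindsight, with bounded weights, of a fixed number of bounded log-odds matrices of total rank $r$. The matrices are constant on each of $U$ epochs, and the weights on each of $S\ge U$ regimes. For fixed $r$, the minimax regret in the edgewise log score has exact order
\[
n^2\rho\,\min\Big\{T,\ rU\log\frac{T}{U\rho}+S\log\frac{2T}{S}\Big\},
\]
and a polynomial-time forecaster attains it without knowing $U$ or $S$. The factor $r$ is also sharp when $r\le\rho^{-1/4}$ and $T\ge Ur^2\log(1/\rho)$. A latent structure with order $n$ parameters therefore costs logarithmically many snapshots, and this cost is not repeated when its weight changes. For regular graphs of subpolynomial degree and two balanced communities of known contrast, we also find the leading constant along a family of sizes and horizons.
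\smallskip

\noindent\textbf{Keywords:} dynamic networks; predictive synthesis; dependent edges; minimax regret; calibration.
\end{abstract}

\section{Introduction}

A forecast of a network usually rests on some latent structure: a partition into communities, a set of positions, or a profile of degrees. The structure is unknown, and its influence changes over time. \citet{prp} address this with dynamic Bayesian predictive synthesis. They fit one agent per mechanism and combine the agents' log-odds with time-varying weights. If edges are conditionally independent, a snapshot on $n$ nodes with density $\rho$ holds information of order $N=n^2\rho$ about the weights, and their filter follows a switch quickly.

Their discussion singles out two modeling choices: the fixed pool of agents and the independent-edge observation model. Both matter in their applications. A meeting creates a clique of contacts at once, and a market shock moves many correlations together. A snapshot with a million edges may then reflect a handful of random events. Such dependence damages more than the standard errors of the weights. It also removes the reason to believe that the agents have found the latent structure, so that matching their best combination may be a weak guarantee.

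This leaves three questions. Without independence, can one forecast as well as a synthesis whose latent structures are chosen in hindsight? How many snapshots does an unknown structure cost? And must that cost be paid again whenever the weights switch?

The standard argument is discouraging. All edges of a snapshot are forecast before any is seen, so exponential weighting of $m$ forecasters gives a regret bound of order $N\log m$, the equivalent of $\log m$ lost snapshots. There are exponentially many partitions, and the bound says nothing until the series is about as long as the network is large. We show that the correct cost of a structure is $\log(T/\rho)$ snapshots per unit of rank, provided only that each snapshot has spectral norm $O(n\rho)$.

Dynamic predictive synthesis is due to \citet{mcalinn}. Combinations of network predictors have been studied by \citet{ghasemian} and, with minimax rates for one graph with independent edges, by \citet{pr}. Estimation from many snapshots is also well developed \citep{pensky,bc,lzz}. Those models allow structure across time but keep different dyads conditionally independent.

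The nearest assumption-free results concern online matrix prediction. \citet{hks} and \citet{christiano} compete with latent structures when one entry is revealed per round. \citet{dwork} obtain calibration and regret guarantees for evolving graphs, also one pair at a time. These bounds grow as the square root of the number of rounds. Matrix mirror descent \citep{tsuda,kst}, recently refined by \citet{gong}, can be applied to whole snapshots and gives order $N\sqrt{rT\log n}$ against one fixed mechanism of rank $r$. Exponential weights over a net give logarithmic growth in $T$, but with a factor $nr$ and exponential running time \citep{lmt}. Our bound for one mechanism is $Nr\log(T/\rho)$. Its closest relative is the sparsity regret bound for vectors of \citet{gerchinovitz}. The treatment of switches descends from \citet{hw} and \citet{bw}.

We prove four results. First, an explicit forecaster competes with every bounded low-rank synthesis on every sequence that meets the spectral bound. It runs in polynomial time for fixed rank. Second, a matching lower bound holds for fixed rank, even when the snapshots are independent over time and their edge probabilities follow the model exactly. Third, for dependent processes that meet the spectral bound and have bounded low-rank log-odds, the forecaster tracks the true edge probabilities under switches or drift. This gives calibration and identifies the active family when the families are separated. Fourth, for two communities on regular graphs, the exponentially many partitions cost at most about $\log n$ snapshots, and the constant one cannot be improved.

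\section{Graph sequences and latent mechanisms}

Let $A_1,\dots,A_T\in\{0,1\}^{n\times n}$ have zero diagonal. They may be directed or undirected, and no probability law is imposed on them. Fix $\rho\in[1/n,1/4]$ and put
\[
N=n^2\rho,\qquad q(x)=\frac{\rho e^x}{1+\rho e^x}.
\]
Before $A_t$ is revealed, the forecaster announces edge probabilities $q(\widehat f_{t,ij})$. The loss of a log-odds matrix $f$ is
\begin{equation}\label{eq:loss}
\ell_t(f)=-\sum_{i\ne j}\big[A_{t,ij}\log q(f_{ij})+(1-A_{t,ij})\log\{1-q(f_{ij})\}\big].
\end{equation}
This is the score of \citet{prp}, with undirected dyads counted twice. It is proper for the marginal edge probabilities under any dependence.

The benchmark has two kinds of ingredients.
\begin{itemize}[leftmargin=1.4em,itemsep=2pt]
\item \textbf{Fitted agents.} These are matrices $u_t^{(1)},\dots,u_t^{(J)}\in[-1,1]^{n\times n}$ available before $A_t$. They may be rescaled outputs of any procedure, covariates, or a constant.
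\item \textbf{Latent mechanisms.} These are matrices $F_t^{(1)},\dots,F_t^{(J)}\in[-1,1]^{n\times n}$ that are never revealed. A $k$-block model has rank at most $k$ and additive degree effects have rank at most two. Inner products and squared distances of positions in $\R^d$ have rank at most $d$ and $d+2$.
\end{itemize}
A synthesis is a path
\begin{equation}\label{eq:synth}
f_t=\sum_{j=1}^J\alpha_{tj}u_t^{(j)}+\sum_{j=1}^J\theta_{tj}F_t^{(j)},
\qquad \beta_t=(\alpha_t,\theta_t),\quad\|\beta_t\|_1\le B.
\end{equation}
For $r\ge1$ and $1\le U\le S\le T$, let $\F(r,U,S)$ consist of the syntheses with the following properties. The time axis splits into $S$ intervals, called \emph{regimes}, on which $\beta_t$ is constant. Consecutive regimes are grouped into $U$ \emph{epochs}, on which the latent mechanisms are constant. At all times $\sum_j\rank F_t^{(j)}\le r$. Nothing is required to change at a boundary.

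The regret against $f=(f_t)$ is
\[
\Reg(f)=\sum_{t=1}^T\{\ell_t(\widehat f_t)-\ell_t(f_t)\}.
\]
The mechanisms, the weights and the change times of $f$ may all be chosen after the whole sequence is seen. We read $\Reg(f)/N$ as a number of lost snapshots.

\section{A synthesis that learns its mechanisms}\label{sec:method}

The forecaster has two layers. It uses $T,\rho,B,J$, the constant $\Lambda$ of Assumption~\ref{ass} below, and a computing budget $b\in[1,\infty]$. Write $K=\Lambda+e^B$.

\paragraph{Learning the mechanisms.}
The inner layer is handed a path of weights. It regresses a working response on the weights and applies firm shrinkage \citep{gb} to the singular values of the fit. Small singular values are removed and large ones are kept intact. With independent edges, concentration would keep the noise below the shrinkage threshold. Here the forecaster has to enforce this itself. It adds to its forecast the stake of a gambler who bets that the accumulated residual has a large singular value. A large residual would make the gambler exponentially rich, while clipping the forecast limits the possible gain. Sections~\ref{s:game} and~\ref{s:upper} give the formulas.

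\paragraph{Learning the weights.}
For each $L\le T$, fix a $(B/L)$-net of the $\ell_1$ ball of radius $B$ in $\R^{2J}$, contained in the ball and having at most $(3L)^{2J}$ points. A \emph{label} is a length $L$ with a point of its net, and its cost is $\log(2L)$. A \emph{plan} is a nonempty list of labels, of total length at most $T$, whose cost without its last label is at most $b\log(T/\rho)$. A plan describes a path of weights. A \emph{schedule} is a sequence of plans of total length $T$. A plan or schedule $\omega$ has prior mass
\[
\pi(\omega)=\exp\{-(4J+3)\,\mathrm{cost}(\omega)\}.
\]

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Procedure: synthesis with budget $b$.} For $t=1,\dots,T$:
\begin{enumerate}[leftmargin=1.5em,itemsep=1pt,topsep=2pt]
\item For each schedule $\omega$, obtain $\widehat f^{\,\omega}_t$ from the inner layer, restarted at the beginning of the current plan.
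\item Form probabilities $w_t(\omega)\propto\pi(\omega)\exp\{-\sum_{s<t}\ell_s(\widehat f^{\,\omega}_s)/(2KN)\}$.
\item Pool square roots: $q(\widehat f_{t,ij})^{1/2}=\sum_\omega w_t(\omega)\,q(\widehat f^{\,\omega}_{t,ij})^{1/2}$.
\end{enumerate}
\end{minipage}}
\end{center}

\paragraph{Computation.}
Schedules with the same current plan and starting time make the same forecast, so they can be merged. The budget keeps the number of plans polynomial. It forces the inner layer to forget the mechanisms from time to time, but only after enough switches have occurred to pay for learning them again.

\section{Theory}

The results are organized around the rate
\begin{equation}\label{eq:rate}
\Rate(r,U,S)=\min\Big\{T,\ rU\log\frac{T}{U\rho}+S\log\frac{2T}{S}\Big\}.
\end{equation}
Unless stated otherwise, $C$ depends only on $(\Lambda,B,J)$. Proofs are in the Supplement. There is one condition on the data.

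\begin{assumption}[Sparsity]\label{ass}
$\|A_t\|_{\op}\le\Lambda n\rho$ for every $t$.
\end{assumption}

It holds whenever all in-degrees and out-degrees are at most $\Lambda n\rho$. In particular it holds with high probability, over polynomial horizons and for a suitable $\Lambda$, in the model of \citet{prp}. It also allows bounded-degree graphs, unions of cliques, and any form of reciprocity or feedback from past snapshots.

\subsection{Regret on every sparse sequence}

\begin{theorem}[Upper bound]\label{thm:upper}
The forecaster of Section~\ref{sec:method} is deterministic and satisfies $|\widehat f_{t,ij}|\le B$.
\begin{enumerate}[label=(\alph*),leftmargin=1.9em,itemsep=2pt]
\item \textbf{(Regret.)} For all graphs satisfying Assumption~\ref{ass}, all fitted agents, all $r,U,S$ and all $f\in\F(r,U,S)$,
\[
\Reg(f)\le CN\min\Big\{T,\ rU\log\frac{T}{U\rho}+\Big(1+\frac rb\Big)S\log\frac{2T}{S}\Big\}.
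\]
In particular, $\Reg(f)\le CN\,\Rate(r,U,S)$ simultaneously for all $r\le b$.
\item \textbf{(Computation.)} For finite $b$ it uses at most $Cn^4(T/\rho)^{Cb}$ arithmetic operations, counting a spectral decomposition as $O(n^3)$.
\end{enumerate}
\end{theorem}

The size of the network enters the number of lost snapshots only through $\log(1/\rho)\le\log n$. That term is charged once per epoch. A change of weights costs $\log(2T/S)$ snapshots, whatever the density and, for $r\le b$, whatever the rank.

\begin{remark}[Mechanisms of low rank on the probability scale]
Chung--Lu and random dot product models have probabilities $\rho W_{ij}$ with $\rank W\le d$. Suppose that $W_{ij}$ lies in a fixed interval $[c_0,C_0]$ with $c_0>0$ and $C_0\rho\le1/2$. The centered log-odds $\log w-\log(1-\rho w)$ is analytic and bounded near this interval, uniformly in $\rho$. A polynomial of degree $k=O(\log 2T)$ therefore approximates it within $1/T$. Applied entrywise to $W$, this polynomial has rank at most $\binom{k+d}{d}$, and the approximation changes the cumulative loss by $O(N)$. For fixed $d$ and a suitable $B$, Theorem~\ref{thm:upper} thus covers these mechanisms with $r=O(\log^d2T)$.
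\end{remark}

\subsection{A matching lower bound}

\begin{theorem}[Minimax rate]\label{thm:lower}
Let $\Lambda\ge9$ and $B\ge1$, and let the fitted agents be zero. Suppose that either $r=1$, or
\begin{equation}\label{eq:range}
r\le\rho^{-1/4}\quad\text{and}\quad T\ge Ur^2\log(1/\rho).
\end{equation}
For every forecaster, possibly randomized and with unrestricted probabilities, there are a nonrandom $f\in\F(r,U,S)$ and independent undirected random graphs $A_1,\dots,A_T$ that always satisfy Assumption~\ref{ass}, with $\E A_{t,ij}=q(f_{t,ij})$ for $i\ne j$, such that
\[
\E\,\Reg(f)\ge cN\,\Rate(r,U,S).
\]
The constant $c>0$ is absolute.
\end{theorem}

Since $\F(1,U,S)\subset\F(r,U,S)$ and $\Rate(r,U,S)\le r\Rate(1,U,S)$, the two theorems give
\[
\inf_{\text{forecasters}}\ \sup_{A,\,u}\ \sup_{f\in\F(r,U,S)}\Reg(f)\ \asymp\ N\,\Rate(r,U,S)
\]
for each fixed $r$ and all $n,\rho,T,U,S$. Under \eqref{eq:range} the constants do not depend on $r$.

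The hard sequences can be pictured as timetables. There are about $1/\rho$ ways of pairing up groups of nodes, and each snapshot uses at most one. The edge probabilities follow a block model, yet a snapshot reveals only a bounded amount of information about the blocks. The regret stays linear until $T$ is of order $\log(1/\rho)$. At a fixed degree, a larger network therefore needs a longer series.

\begin{remark}[A bound on the number of edges is not enough]\label{rem:hubs}
If Assumption~\ref{ass} is weakened to $\sum_{ij}A_{t,ij}\le9N$, there are directed sequences on which the regret against one fixed rank-one mechanism is at least $cN\min\{T,1/\rho\}$. This is proved at the end of Section~\ref{s:lower}.
\end{remark}

\subsection{Dependent processes: tracking, calibration and localization}

Because Theorem~\ref{thm:upper} holds path by path, it applies to random networks with any dependence. Write $\|f\|_n^2=n^{-2}\sum_{i\ne j}f_{ij}^2$.

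\begin{corollary}[Tracking without independence]\label{cor}
Let $(A_t)$ be adapted to a filtration $(\mathcal G_t)$ and satisfy Assumption~\ref{ass} almost surely. Let the fitted agents be predictable. Suppose that $\E(A_{t,ij}\mid\mathcal G_{t-1})=q(f_{t,ij})$ for $i\ne j$, where $f_t$ is predictable with entries in $[-B,B]$. Put $\mathcal E_T=\E\sum_t\|\widehat f_t-f_t\|_n^2$.
\begin{enumerate}[label=(\alph*),leftmargin=1.9em,itemsep=2pt]
\item \textbf{(Switching.)} If $f\in\F(r,U,S)$ almost surely and $b\ge r$, then $\mathcal E_T\le C\,\Rate(r,U,S)$.
\item \textbf{(Drift.)} If almost surely $\rank f_t\le r$ for all $t$ and $\sum_{t\ge2}\|f_t-f_{t-1}\|_n\le\mathcal V$, then for every $b\ge1$,
\[
\mathcal E_T\le C\big[r\log(T/\rho)+\{r\mathcal V\log(T/\rho)\}^{2/3}T^{1/3}\big].
\]
\item \textbf{(Calibration.)} $(NT)^{-1}\,\E\sum_t\sum_{i\ne j}|q(\widehat f_{t,ij})-q(f_{t,ij})|\le e^B(\mathcal E_T/T)^{1/2}$.
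\item \textbf{(Localization.)} Suppose that each $f_t$ lies in one of finitely many given families of matrices, at mutual $\|\cdot\|_n$-distance at least $\Delta$. The family nearest to $\widehat f_t$ is wrong at no more than $4\mathcal E_T/\Delta^2$ times in expectation.
\end{enumerate}
\end{corollary}

Part (b) covers moving latent positions and changing block memberships. Part (c) compares each forecast with its true conditional probability, so it controls the conditional bias in every bin and every predictable group of dyads at once.

\subsection{The exact constant for two communities}

For the simplest mechanism, a different forecaster gives the leading constant.

\begin{theorem}[Two communities on regular graphs]\label{thm:exact}
Let $n$ be even, let $\rho=d/n\le1/4$, and fix a known $\kappa\in(0,1)$. Let the snapshots be arbitrary undirected $d$-regular graphs. Let $\Reg^*$ be the minimax regret, in the loss \eqref{eq:loss}, against the edge probabilities $\rho(1+\kappa z_iz_j)$ with $z\in\{-1,1\}^n$ and $\sum_iz_i=0$.
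\begin{enumerate}[label=(\alph*),leftmargin=1.9em,itemsep=2pt]
\item $\Reg^*\le N(\log n+6\rho T)$.
\item Let $n\to\infty$ with $n/d$ a power of two, $d=n^{o(1)}$, $T/\log n\to\infty$ and $T\le n/d$. Then $\Reg^*=\{1+o(1)\}N\log n$.
\end{enumerate}
\end{theorem}

The forecaster replaces a posterior on partitions, whose entropy is of order $n$, by a correlation matrix, whose von Neumann entropy is at most $\log n$. A regular graph acts as a quantum measurement on this matrix, and a Bayes-type update loses nothing as a result. The argument is an instance of generalized mixability \citep{reid}.

\section{Discussion and limitations}

For forecasting, independence can be dropped at a logarithmic price. A new latent structure of fixed rank costs order $\log(T/(U\rho))$ snapshots, and a new set of weights costs order $\log(2T/S)$. Neither cost can be reduced. Under independence and with a fixed discount, \citet{prp} charge a bounded number of snapshots per switch, apart from their estimation terms. Theorem~\ref{thm:lower} shows that the additional logarithms are needed once edges are dependent.

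The score concerns edge probabilities, not the joint law of a graph. We give no confidence intervals for individual weights, which are not identified in \eqref{eq:synth} without further conditions. Assumption~\ref{ass} excludes very large hubs, and the constants grow exponentially with $B$. The running time is a polynomial of high degree, and we report no numerical study.

Two questions remain open. One is the exact dependence on a growing rank outside the range \eqref{eq:range}. The other is whether the rate \eqref{eq:rate} can be reached, uniformly in $r$, in a running time whose exponent does not depend on $r$.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\part*{Supplementary Material}

Section~\ref{s:game} solves the matrix game behind the inner layer. Sections~\ref{s:upper} and~\ref{s:lower} prove Theorems~\ref{thm:upper} and~\ref{thm:lower}. Section~\ref{s:cor} proves Corollary~\ref{cor}, and Section~\ref{s:exact} proves Theorem~\ref{thm:exact}.

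\paragraph{Notation and standard facts.}
We write $\ip XY=\tr(X\trans Y)$, and $s_k(X)$ is the $k$th largest singular value. Auxiliary symbols are local to each section. Besides the Weyl and Eckart--Young inequalities, we use the following.
\begin{enumerate}[label=(F\arabic*),leftmargin=2.8em,itemsep=2pt]
\item If $\psi$ is even, convex and differentiable, then $X\mapsto\sum_k\psi(s_k(X))$ is convex and differentiable. Its gradient is obtained by applying $\psi'$ to the singular values \citep{lewis}.
\item If $\Psi$ and $\|\cdot\|_F^2-\Psi$ are convex and differentiable, then $E=\nabla\Psi(X)-\nabla\Psi(X')$ satisfies $\|E\|_F^2\le2\ip E{X-X'}$ \citep[Theorem 2.1.5]{nesterov}.
\item For symmetric $X,Y$, we have $\tr e^{X+Y}\le\tr(e^Xe^Y)$. If $h$ is convex and differentiable, then $\tr h(Y)\ge\tr h(X)+\ip{h'(X)}{Y-X}$. These are the Golden--Thompson and Klein inequalities; see \citet{bhatia} for background.
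\end{enumerate}

\section{A low-rank matrix game}\label{s:game}

For $x\in\R^J$ and a matrix $Y$, let $x\trans\otimes Y=[x_1Y,\dots,x_JY]$. For a block row $M=[M_1,\dots,M_J]$ and a matrix $G$ with $J$ rows, let $M\star G=M(G\otimes I)$. Thus $M\star x=\sum_jx_jM_j$ and $\ip M{x\trans\otimes Y}=\ip{M\star x}Y$.

\begin{lemma}\label{lem:game}
Let $p\ge1$, and let $x_1,\dots,x_L\in\R^J$ be known vectors of Euclidean norm at most one. In round $t$ a player announces a matrix $H_t$ of a fixed rectangular size. The player then receives matrices $\mu_t,\xi_t$ with
\begin{equation}\label{eq:rules}
\|\mu_t\|_F\le1,\qquad\|\xi_t\|_{\op}\le1,\qquad\|\xi_t\|_F^2\le p,\qquad\ip{\xi_t}{H_t-\mu_t}\le0.
\end{equation}
Put $\lambda=\log(16Jp^2L^3)$. There is a strategy such that, for every $r$ and every $\Theta=[\Theta_1,\dots,\Theta_J]$ of rank at most $r$,
\[
\sum_{t=1}^L\big\{\ip{\xi_t}{\Theta\star x_t-\mu_t}-\|\Theta\star x_t-\mu_t\|_F^2\big\}\le\|\Theta\|_F^2+1+144\,rJ\lambda.
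\]
\end{lemma}

\begin{proof}
Put $Y_t=\mu_t+\xi_t$, $V_t=I+\sum_{s\le t}x_sx_s\trans$ and $\gamma_t=x_t\trans V_t^{-1}x_t$. Since $\gamma_t=1-\det V_{t-1}/\det V_t$,
\begin{equation}\label{eq:lev}
\sum_t\gamma_t\le\log\det V_L\le J\log(1+L)\le J\lambda.
\end{equation}
For a sequence of matrices $(E_s)$, let $\mathcal X_t(E)=\sum_{s\le t}(V_t^{-1/2}x_s)\trans\otimes E_s$. The matrix $V_t^{-1/2}[x_1,\dots,x_t,-I]$ has orthonormal rows. Applying it entry by entry gives, for any block row $\Theta$,
\begin{equation}\label{eq:bessel}
\|\mathcal X_t(E)-\Theta\star V_t^{-1/2}\|_F^2\le\sum_{s\le t}\|E_s\|_F^2+\|\Theta\|_F^2.
\end{equation}
The strategy will be $H_t=\widehat Y_t+\Gamma_t$. We define and analyze the two terms in turn.

\emph{Step 1: the shrinkage forecast.}
Let $\tau^2=128J\lambda$. Let $\psi$ be the even function with $\psi(0)=0$ and $\psi'(s)=\min\{s,2(s-\tau)_+\}$ for $s\ge0$. Both $\psi$ and $s^2-\psi(s)$ are convex, and
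\begin{equation}\label{eq:psi}
\psi(s)\ge\max\{0,\ s^2/2-\tau^2\}.
\end{equation}
Put $\Psi(X)=\sum_k\psi(s_k(X))$. The function $w(z)=\min\{1,2(1-\tau/\sqrt z)_+\}$, taken to be zero for $z\le0$, is nondecreasing. We have $\nabla\Psi(X)=w(XX\trans)X$ and $\Psi(X)=\tr h(XX\trans)$, where $h(0)=0$ and $h'=w/2$. Define
\[
M_t=\sum_{s\le t}x_s\trans\otimes Y_s,\qquad X_t=M_t\star V_t^{-1/2}=\mathcal X_t(Y),\qquad\bar X_t=M_{t-1}\star V_t^{-1/2},
\]
\[
R_t=M_{t-1}\star(V_t^{-1}x_t),\qquad W_t=w(\bar X_t\bar X_t\trans),\qquad\widehat Y_t=W_tR_t.
\]
Here $R_t$ is the ridge forecast of \citet{vovk} and \citet{azoury}, and $\widehat Y_t$ depends only on earlier rounds.

The Sherman--Morrison formula gives $V_{t-1}^{-1}-V_t^{-1}\succeq V_t^{-1}x_tx_t\trans V_t^{-1}$. Hence
\begin{equation}\label{eq:order}
X_{t-1}X_{t-1}\trans\succeq\bar X_t\bar X_t\trans+R_tR_t\trans.
\end{equation}
By (F3) and $0\preceq W_t\preceq I$,
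\begin{equation}\label{eq:half}
\Psi(X_{t-1})\ge\Psi(\bar X_t)+\tfrac12\tr(W_tR_tR_t\trans)\ge\Psi(\bar X_t)+\tfrac12\|\widehat Y_t\|_F^2.
\end{equation}

Let $k^*$ be the largest number of singular values exceeding $\tau$ in any of $X_0,\dots,X_L$. By \eqref{eq:order}, $\bar X_t$ has at most $k^*$ such values. So $E=\nabla\Psi(X_t)-\nabla\Psi(\bar X_t)$ has rank at most $2k^*$. The increment $\Delta=X_t-\bar X_t=(V_t^{-1/2}x_t)\trans\otimes Y_t$ has $\|\Delta\|_{\op}^2\le4\gamma_t$. By (F1) and (F2),
\[
\ip E\Delta^2\le2k^*\|E\|_F^2\|\Delta\|_{\op}^2\le16k^*\gamma_t\ip E\Delta,
\]
so $\ip E\Delta\le16k^*\gamma_t$. Convexity now gives
\[
\Psi(X_t)-\Psi(\bar X_t)\le\ip{\nabla\Psi(X_t)}\Delta\le\ip{\widehat Y_t}{Y_t}+16k^*\gamma_t.
\]
Write $g_t(P)=\ip P{Y_t}-\frac12\|P\|_F^2$. Combining the last display with \eqref{eq:half} and \eqref{eq:lev},
\begin{equation}\label{eq:pot}
\Psi(X_L)\le\sum_tg_t(\widehat Y_t)+16k^*J\lambda.
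\end{equation}

The matrix $\Theta'=\Theta\star V_L^{1/2}$ has rank at most $r$. By Eckart--Young and \eqref{eq:psi},
\[
\sum_tg_t(\Theta\star x_t)-\tfrac12\|\Theta\|_F^2=\ip{\Theta'}{X_L}-\tfrac12\|\Theta'\|_F^2\le\tfrac12\sum_{k\le r}s_k(X_L)^2\le\Psi(X_L)+r\tau^2.
\]
Also $g_t(P)-g_t(\mu_t)=\ip{\xi_t}{P-\mu_t}-\frac12\|P-\mu_t\|_F^2$ for every $P$. With $\delta_t=\Theta\star x_t-\mu_t$, inequality \eqref{eq:pot} therefore yields
\begin{equation}\label{eq:main}
\sum_t\big\{\ip{\xi_t}{\delta_t}-\tfrac12\|\delta_t\|_F^2\big\}\le\tfrac12\|\Theta\|_F^2+r\tau^2+16k^*J\lambda+\sum_t\ip{\xi_t}{\widehat Y_t-\mu_t}.
\end{equation}

\emph{Step 2: the correction.}
This step combines defensive forecasting \citep{vts} with the trace exponential method \citep{aw}. The dimension is removed in the manner of \citet{minsker}. Put
\[
\widetilde\xi=\begin{pmatrix}0&\xi\\ \xi\trans&0\end{pmatrix},\qquad\varphi(\Sigma)=2p+\tr(\cosh\Sigma-I).
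\]
For real $a$ and $|y|\le1$, we have $e^{ay}\le ay+e^{a^2y^2}\le1+ay+(e^{a^2}-1)y^2$. If $\Sigma$ is symmetric with zero diagonal blocks, then $\cosh\Sigma$ is block diagonal and $\sinh\Sigma$ has zero diagonal blocks. For $\xi$ as in \eqref{eq:rules}, (F3) thus gives
\begin{align}
\varphi(\Sigma+a\widetilde\xi)&\le\varphi(\Sigma)+a\ip{\sinh\Sigma}{\widetilde\xi}+(e^{a^2}-1)\ip{\cosh\Sigma}{\widetilde\xi^{\,2}}\notag\\
&\le e^{a^2}\varphi(\Sigma)+a\ip{\sinh\Sigma}{\widetilde\xi}.\label{eq:gt}
\end{align}
The second line uses $\widetilde\xi^{\,2}\preceq I$ and $\tr\widetilde\xi^{\,2}\le2p$.

For each of the $JL$ pairs $(v,j)$ with $1\le v\le L$ and $1\le j\le J$, define
\[
a_t=\sqrt\lambda\,(V_v^{-1/2}x_t)_j\mathbf 1\{t\le v\},\qquad\Sigma_t=\sum_{s\le t}a_s\widetilde\xi_s,\qquad Z_t=\frac{\varphi(\Sigma_t)}{2p}\exp\Big(-\sum_{s\le t}a_s^2\Big).
\]
Note that $\sum_ta_t^2\le\lambda$. Let $\bar Z_t$ be the average of $Z_t$ over the pairs. Let $\Gamma_t$ be the average of
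\[
p^{-1}a_t\exp\Big(-\sum_{s\le t}a_s^2\Big)(\sinh\Sigma_{t-1})_{12},
\]
where the subscript denotes the upper right block. This too depends only on earlier rounds.

By \eqref{eq:gt}, $\bar Z_t\le\bar Z_{t-1}+\ip{\Gamma_t}{\xi_t}$, and $\bar Z_0=1$. With $H_t=\widehat Y_t+\Gamma_t$, the last condition in \eqref{eq:rules} gives
\begin{equation}\label{eq:wealth}
0\le\bar Z_v\le1+\sum_{t\le v}\ip{\xi_t}{\mu_t-\widehat Y_t}\qquad(v\le L).
\end{equation}
The first consequence is that the final sum in \eqref{eq:main} is at most one.

The second consequence is a bound on the residuals. By \eqref{eq:order} and \eqref{eq:bessel}, $\|\widehat Y_t\|_F\le\|X_{t-1}\|_F\le2\sqrt{pL}$. So \eqref{eq:wealth} implies $\bar Z_v\le4pL^{3/2}$. For the pair $(v,j)$ it follows that
\[
e^{\|\Sigma_v\|_{\op}}\le2\varphi(\Sigma_v)\le4pe^\lambda\cdot JL\cdot4pL^{3/2}\le e^{2\lambda}.
\]
The upper right block of $\Sigma_v$ is $\sqrt\lambda$ times the $j$th block of $\mathcal X_v(\xi)$. Each of these $J$ blocks thus has norm at most $2\sqrt\lambda$, and
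\begin{equation}\label{eq:noise}
\|\mathcal X_v(\xi)\|_{\op}\le2\sqrt{J\lambda}\le\tau/2\qquad(v\le L).
\end{equation}

\emph{Step 3: the number of large singular values.}
Substituting $Y_s=\Theta\star x_s+\xi_s-\delta_s$ gives
\[
X_t=\Theta\star V_t^{1/2}+\mathcal X_t(\xi)+D_t,\qquad D_t=\mathcal X_t(-\delta)-\Theta\star V_t^{-1/2}.
\]
By \eqref{eq:bessel}, $\|D_t\|_F^2\le\mathcal D:=\|\Theta\|_F^2+\sum_{s\le L}\|\delta_s\|_F^2$. Weyl's inequality and \eqref{eq:noise} give $s_{r+k}(X_t)\le\tau/2+s_k(D_t)$. Hence $k^*\le r+4\mathcal D/\tau^2$, that is,
\[
16k^*J\lambda\le16rJ\lambda+\mathcal D/2.
\]
Insert this into \eqref{eq:main} and move $\frac12\sum_t\|\delta_t\|_F^2$ to the left.
\end{proof}

\section{The upper bound (Theorem~\ref{thm:upper})}\label{s:upper}

Assumption~\ref{ass} implies $\sum_{ij}A_{t,ij}\le\Lambda N$. For matrices with entries in $[-B,B]$, the derivative of the loss in entry $(i,j)$ is at most $A_{t,ij}+\rho e^B$ in absolute value. Therefore
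\begin{equation}\label{eq:lip}
|\ell_t(f)-\ell_t(f')|\le KN\max_{i,j}|f_{ij}-f'_{ij}|.
\end{equation}

\begin{lemma}[The inner layer]\label{lem:inner}
Given weights $\beta_1,\dots,\beta_L$ with $\|\beta_t\|_1\le B$, there is a forecaster with entries in $[-B,B]$ that has the following property under Assumption~\ref{ass}. Its regret is at most $CNr\log(L/\rho)$ against every synthesis with these weights and with fixed mechanisms of total rank at most $r$.
\end{lemma}

\begin{proof}
\emph{Removing the diagonal.} Give the nodes distinct nonzero codes $c_i\in\mathbb F_2^k$, with $2^k\le2n$. For $v\in\mathbb F_2^k$, consider the rectangle of pairs $(i,j)$ with $v\cdot c_i=1$ and $v\cdot c_j=0$. No rectangle meets the diagonal, and every pair $i\ne j$ lies in exactly a quarter of them. Run a separate forecaster on each rectangle, and average the log-odds proposed for each pair. By convexity of the loss, the regret is at most four times the largest regret on a rectangle. From now on all matrices are restricted to one rectangle.

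\emph{Reduction to the game.} On $[-B,B]$ we have $q(1-q)\ge2a\rho$, where $2a=e^{-B}(1+e^B)^{-2}$. Put
\[
\epsilon=\min\Big\{\frac aK,\frac1{2B}\Big\},\qquad o_t=\sum_j\alpha_{tj}u_t^{(j)},\qquad x_t=\frac{\theta_t}B,\qquad\Theta_j=\frac{\epsilon B}nF^{(j)}.
\]
Run Lemma~\ref{lem:game} with $p=1/\rho$. Given $H_t$, let $\widetilde f_t=o_t+nH_t/\epsilon$, and obtain the forecast $\widehat f_t$ by clipping its entries to $[-B,B]$. After seeing $A_t$, form $A_t-q(\widehat f_t)$ and set to zero each entry whose product with $\widetilde f_{t,ij}-\widehat f_{t,ij}$ is positive. Call the result $G_t$. This is an entrywise variant of the constraint reduction of \citet{co}. Return to the player
\[
\mu_t=\frac\epsilon n(\widehat f_t-o_t),\qquad\xi_t=\frac{G_t}{Kn\rho}.
\]

We check \eqref{eq:rules}. First, $\|\mu_t\|_F\le2B\epsilon\le1$. Next, $|G_{t,ij}|\le\min\{1,A_{t,ij}+\rho e^B\}$. Entrywise domination by a nonnegative matrix bounds the spectral norm, so $\|G_t\|_{\op}\le Kn\rho$. Also $\|G_t\|_F^2\le KN$, which gives $\|\xi_t\|_F^2\le1/\rho$. Finally $\ip{G_t}{\widetilde f_t-\widehat f_t}\le0$ by construction.

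An entry is set to zero only when $\widehat f_{t,ij}=\pm B$ and the residual points out of $[-B,B]$. Such a residual has a nonpositive product with $f_{t,ij}-\widehat f_{t,ij}$. Strong convexity therefore bounds the regret of round $t$ by
\[
\ip{G_t}{f_t-\widehat f_t}-a\rho\|f_t-\widehat f_t\|_F^2\le\frac{KN}\epsilon\big\{\ip{\xi_t}{\delta_t}-\|\delta_t\|_F^2\big\},
\]
where $\delta_t=\epsilon(f_t-\widehat f_t)/n=\Theta\star x_t-\mu_t$. Since $\rank\Theta\le r$ and $\|\Theta\|_F^2\le J$, Lemma~\ref{lem:game} completes the proof.
\end{proof}

\begin{lemma}[Square-root pooling]\label{lem:pool}
Under Assumption~\ref{ass}, $\exp\{-\ell_t(f)/(2KN)\}$ is concave in the variables $y_{ij}=q(f_{ij})^{1/2}$ on the box $|f_{ij}|\le B$.
\end{lemma}

\begin{proof}
The loss of a pair is $l(y)=-2\log y$ on an edge and $l(y)=-\log(1-y^2)$ otherwise. Both are strictly convex. The ratio $(l')^2/l''$ is $2$ in the first case and $2y^2/(1+y^2)\le2\rho e^B$ in the second. These ratios sum to at most $2KN$. By Cauchy--Schwarz, $\nabla\ell_t\nabla\ell_t\trans\preceq2KN\,\nabla^2\ell_t$ in the variables $y$, which is the claim.
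\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The pooled log-odds lie in $[-B,B]$, so \eqref{eq:lip} gives $\Reg(f)\le2BKNT$.

\emph{The prior.} The labels have total mass at most $\sum_L(3L)^{2J}(2L)^{-4J-3}\le\sum_L(2L)^{-3}<1/2$. The plans therefore have total mass at most one. Let $z_m$ be the mass of all sequences of plans of total length $m$, with $z_0=1$. Splitting off the last plan shows by induction that $z_m\le1$.

We now use the averaging argument of \citet{kw}. Lemma~\ref{lem:pool} gives
\[
e^{-\ell_t(\widehat f_t)/(2KN)}\ge\sum_\omega w_t(\omega)e^{-\ell_t(\widehat f_t^{\,\omega})/(2KN)}.
\]
Multiplying over $t$ and using $z_T\le1$, we obtain for every schedule
\begin{equation}\label{eq:mix}
\sum_t\{\ell_t(\widehat f_t)-\ell_t(\widehat f_t^{\,\omega})\}\le2KN(4J+3)\,\mathrm{cost}(\omega).
\end{equation}

\emph{The comparison schedule.} Let $f\in\F(r,U,S)$ have regime lengths $L_1,\dots,L_S$. By concavity,
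\[
\mathcal C:=\sum_s\log(2L_s)\le S\log(2T/S).
\]
Round the weights in regime $s$ to the net for $L_s$. By \eqref{eq:lip}, this changes the total loss by at most $BKNS$. Within each epoch, add the resulting labels to a plan one at a time. Close the plan when its cost exceeds $b\log(T/\rho)$ or the epoch ends. This gives a schedule $\omega$ of cost $\mathcal C$, and the mechanisms are constant on each of its plans.

At most $\mathcal C/\{b\log(T/\rho)\}$ plans exceed the cost limit. By Lemma~\ref{lem:inner}, their total regret is at most $CNr\mathcal C/b$. Each epoch has at most one other plan. By Lemma~\ref{lem:inner} and concavity, these contribute at most $CNrU\log\{T/(U\rho)\}$. Adding \eqref{eq:mix} proves (a).

\emph{Computation.} Each plan has mass at least $\{2T(T/\rho)^b\}^{-4J-3}$, and the reciprocal bounds the number of plans. Let $\zeta_m$ be the sum, over sequences of plans covering times $1,\dots,m$, of prior mass times $\exp\{-\text{loss}/(2KN)\}$. It is computed recursively by splitting off the last plan. Consider the schedules whose plan at time $t$ is $e$, of length $L$, started at time $m+1$. They share one forecast, and their total unnormalized weight is
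\[
\zeta_m\,\pi(e)\,z_{T-m-L}\exp\{-(\text{loss of this run before time }t)/(2KN)\}.
\]
It suffices to run the inner layer once for each pair $(m,e)$. Each round of a run needs $O(JT)$ spectral decompositions on each of at most $2n$ rectangles. This proves (b).
\end{proof}

For undirected graphs, replacing $\widehat f_t$ by $(\widehat f_t+\widehat f_t\trans)/2$ gives symmetric forecasts and, by convexity, does not increase the loss.

\section{The lower bound (Theorem~\ref{thm:lower})}\label{s:lower}

All constants in this section are absolute. The construction uses Cayley graphs of $\mathbb F_2^k$, the standard example showing that logarithmically many generators are needed in the theorem of \citet{ar}.

\emph{The graphs.} Choose $k$ with $1/(8\rho)<2^k\le1/(4\rho)$. Assign group labels $g_i\in\mathbb F_2^k$ as evenly as possible. Since $n\rho\ge1$, each group has between $3n\rho$ and $9n\rho$ nodes. Give the pair $i\ne j$ the color $g_i+g_j$. Every color is carried by at least $2^k(3n\rho)(2n\rho)\ge N/2$ ordered pairs.

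Let $\chi_s(v)=(-1)^{s\cdot v}$. For $a=(a_s)$ with $\|a\|_1\le1$, put $\phi_a=\sum_sa_s\chi_s$. Under the law $P_a$, draw the color $v$ with probability $q(\phi_a(v))$ and join all pairs of that color. These probabilities sum to at most $e/4$. With the remaining probability, output the empty graph. All degrees are at most $9n\rho$, so Assumption~\ref{ass} holds. The marginal log-odds matrix is
\[
\phi_a(g_i+g_j)=\sum_sa_s\chi_s(g_i)\chi_s(g_j).
\]
Its entries lie in $[-1,1]$, and its rank is at most the number of nonzero $a_s$.

\emph{Reduction to estimation.} We may reveal the draw itself to the forecaster. On $[-1,1]$, both $q$ and $q'$ are of order $\rho$, and the empty outcome has probability at least $1-e/4$. Bounding the Kullback--Leibler divergence by the chi-square divergence and using Parseval's identity gives
\begin{equation}\label{eq:kl}
\mathrm{KL}(P_a,P_{a'})\le C\|a-a'\|_2^2.
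\end{equation}
The same computation bounds the Fisher information for each $a_s$ by $C$.

The expected excess loss of a probability forecast $Q$ is a sum of Bernoulli divergences. It is therefore at least
\[
\sum_{i\ne j}\big\{Q_{ij}^{1/2}-q(\phi_a(g_i+g_j))^{1/2}\big\}^2.
\]
The same squared distance between the marginals for $a$ and $a'$ is at least
\[
cN\rho\sum_v\{\phi_a(v)-\phi_{a'}(v)\}^2\ge c'N\|a-a'\|_2^2.
\]
Let $\widehat a$ be a parameter whose marginals are closest to $Q$. By the triangle inequality, the expected excess loss is at least $cN\|\widehat a-a\|_2^2$.

Now draw $a$ from a prior and keep it for a block of at least $L$ snapshots. The expected regret on the block is at least $cN\sum_{h=0}^{L-1}e_h$, where $e_h$ is the Bayes squared error for $a$ from $h$ draws. We use two priors.

\emph{Unknown weights.} Fix $r\le2^k$ characters. Give their coefficients independent densities $r\cos^2(\pi rx/2)$ on $[-1/r,1/r]$, each with Fisher information $\pi^2r^2$. The van Trees inequality \citep{gl} bounds a scalar Bayes squared error below by the reciprocal of the prior information plus the mean sample information. Applied to each coordinate, it gives $e_h\ge r/(Ch+\pi^2r^2)$. The regret on the block is thus at least
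\begin{equation}\label{eq:A}
cNr\log(1+L/r^2).
\end{equation}

\emph{Unknown structure.} Suppose that $\rho\le2^{-20}$ and $r\le\rho^{-1/4}$, and put $D=\log(1/\rho)$. A random $r$-subset of $\mathbb F_2^k$ meets a given one in at least $r/2$ points with probability at most $2^r(r/2^k)^{r/2}$. A greedy choice therefore gives $M$ subsets with pairwise symmetric differences at least $r$, where
\[
\log M\ge\frac r2\log\frac{2^k}{4r}\ge\frac{rD}4\ge5\log2.
\]
Let $a$ be $\epsilon$ times the indicator of one of them, chosen uniformly, with $\epsilon^2=\min\{r^{-2},c_1D/L\}$. For small $c_1$, \eqref{eq:kl} bounds all pairwise divergences for $L$ draws by $\frac14\log M$. By Fano's inequality, every decoder errs with probability at least $1-\frac14-\frac15>\frac12$. Hence $e_h\ge r\epsilon^2/8$ for $h<L$, and the regret on the block is at least
\begin{equation}\label{eq:B}
cN\min\{L/r,\ rD\}.
\end{equation}

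\emph{Combining blocks.} Split time into $m$ blocks of length at least $L=\lfloor T/m\rfloor\ge T/(2m)$, and draw $a$ independently on each. Earlier blocks carry no information about the current parameter, so the bounds add.

First use \eqref{eq:A} with one fixed character and $m\in\{U,S\}$. Only a weight changes, so the path lies in $\F(1,U,S)$. This gives the lower bounds
\begin{equation}\label{eq:two}
cNU\log(2T/U)\qquad\text{and}\qquad cNS\log(2T/S).
\end{equation}
If $\rho>2^{-20}$, then $r$ and $\log(1/\rho)$ are bounded, and the larger of these is at least $c'N\Rate(r,U,S)$.

Suppose that $\rho\le2^{-20}$, and take $m=U$. Both priors then produce paths in $\F(r,U,S)$. If $r=1$, \eqref{eq:B} gives $cN\min\{T,UD\}$, which with \eqref{eq:two} suffices. Under \eqref{eq:range}, bounds \eqref{eq:B} and \eqref{eq:A} give $cNrUD$ and $cNrU\log(1+L/r^2)$. Since $2r^2\le1/\rho$,
\[
\log\frac T{U\rho}\le2D+\log(1+L/r^2).
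\]
The largest of these bounds and \eqref{eq:two} is again at least $c'N\Rate(r,U,S)$. Finally, some nonrandom path has expected regret at least the prior average. Given that path, the snapshots are independent. \qed

\begin{proof}[Proof of Remark~\ref{rem:hubs}]
Give the ordered pair $(i,j)$ the color $g_i$ instead. A snapshot then has at most $9N$ edges, and the log-odds matrix $\phi(g_i)$ has rank at most one for every $\phi:\mathbb F_2^k\to[-1,1]$. As above, the excess loss is at least $cN2^{-k}\sum_v\{\widehat\phi(v)-\phi(v)\}^2$. One draw has Fisher information at most $C\rho$ for each $\phi(v)$. Independent squared-cosine priors on these values give expected regret at least $cN\sum_{h<T}(C\rho h+\pi^2)^{-1}\ge c'N\min\{T,1/\rho\}$.
\end{proof}

\section{Dependent processes (Corollary~\ref{cor})}\label{s:cor}

Let $f'_t$ be predictable with entries in $[-B,B]$. The conditional expected loss has zero gradient at $f_t$ and second derivatives of order $\rho$. Hence
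\begin{equation}\label{eq:quad}
cN\|f'_t-f_t\|_n^2\le\E\{\ell_t(f'_t)-\ell_t(f_t)\mid\mathcal G_{t-1}\}\le CN\|f'_t-f_t\|_n^2.
\end{equation}
Taking $f'_t=\widehat f_t$ and applying Theorem~\ref{thm:upper} on each path proves (a).

For (b), fix $\epsilon>0$ and put $f'_1=f_1$. Keep $f'_t=f'_{t-1}$ if $\|f'_{t-1}-f_t\|_n\le\epsilon$, and otherwise set $f'_t=f_t$. This path is predictable and has $m\le1+\mathcal V/\epsilon$ constant pieces. It lies in $\F(r,m,m)$, so $\Reg(f')\le CNmr\log(T/\rho)$ for every $b\ge1$. Using both sides of \eqref{eq:quad},
\[
\mathcal E_T\le C\{(1+\mathcal V/\epsilon)\,r\log(T/\rho)+T\epsilon^2\}.
\]
Take the infimum over $\epsilon$.

Part (c) follows from $q'\le\rho e^B$ on $[-B,B]$ and Cauchy--Schwarz. In (d), an error at time $t$ forces $\|\widehat f_t-f_t\|_n\ge\Delta/2$, so Markov's inequality applies. \qed

\section{The exact constant (Theorem~\ref{thm:exact})}\label{s:exact}

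\begin{proof}[Proof of (a)]
Let $\mathcal K=\{X\succeq0:X_{ii}=1,\ X\mathbf 1=0\}$. It contains $zz\trans$ for every balanced $z$. For $X\in\mathcal K$, the probabilities $Q_{ij}=\rho(1+\kappa X_{ij})$ lie in $(0,2\rho]$, and $\sum_{i\ne j}Q_{ij}$ does not depend on $X$. Since $y\le-\log(1-y)\le y+y^2$ on $[0,1/2]$,
\begin{equation}\label{eq:nonedge}
-2\rho N\le-\sum_{i\ne j}(1-A_{t,ij})\log(1-Q_{ij})-\sum_{i\ne j}Q_{ij}\le4\rho N.
\end{equation}
Put $g_t(X)=N^{-1}\sum_{ij}A_{t,ij}\log(1+\kappa X_{ij})$. It suffices to choose $X_t\in\mathcal K$ from the past so that $\sum_t\{g_t(zz\trans)-g_t(X_t)\}\le\log n$.

The affine function
\[
h_t(X)=\frac1N\sum_{ij}A_{t,ij}\sum_{\pm}\frac{1\pm X_{ij}}2\log(1\pm\kappa)
\]
agrees with $g_t$ at every $zz\trans$. The entropy $\mathsf H(X)=-\tr\{(X/n)\log(X/n)\}$ takes values in $[0,\log n]$. Let $X_t$ maximize $\mathsf H+\sum_{s<t}h_s$ over $\mathcal K$, and call the maximum $\Phi_{t-1}$.

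The set $\mathcal K$ contains $(nI-\mathbf 1\mathbf 1\trans)/(n-1)$, and entropy has infinite slope at a zero eigenvalue. So $X_t$ is positive definite on $\mathbf 1^\perp$. Working on that subspace, first-order optimality gives, for all $X\in\mathcal K$,
\begin{equation}\label{eq:ftrl}
\mathsf H(X)+\sum_{s<t}h_s(X)\le\Phi_{t-1}-\mathsf D(X,X_t),
\end{equation}
where $\mathsf D(X,X_t)=n^{-1}\tr\{X(\log X-\log X_t)\}$ is the quantum relative entropy of $X/n$ and $X_t/n$.

For each ordered edge $(i,j)$ of $A_t$ and each sign, let $E^\pm_{ij}=(e_i\pm e_j)(e_i\pm e_j)\trans/(4d)$. These matrices are positive semidefinite, and they sum to $I$ because the graph is $d$-regular. They therefore form a measurement, with outcome probabilities $\tr(E_{ij}^\pm X/n)=(1\pm X_{ij})/(2N)$. Quantum relative entropy is at least the Kullback--Leibler divergence between the outcome laws of any measurement \citep{lindblad}. Thus
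\[
\mathsf D(X,X_t)\ge\frac1N\sum_{ij}A_{t,ij}\sum_\pm\frac{1\pm X_{ij}}2\log\frac{1\pm X_{ij}}{1\pm X_{t,ij}}.
\]
Jensen's inequality, applied separately on each edge, gives
\[
h_t(X)-\mathsf D(X,X_t)\le\frac1N\sum_{ij}A_{t,ij}\log\Big\{\sum_\pm\frac{(1\pm X_{t,ij})(1\pm\kappa)}2\Big\}=g_t(X_t).
\]
Add this to \eqref{eq:ftrl} and maximize over $X$ to get $\Phi_t\le\Phi_{t-1}+g_t(X_t)$. Since $\Phi_0\le\log n$ and $\Phi_T\ge\sum_tg_t(zz\trans)$, the claim follows.
\end{proof}

\begin{proof}[Proof of (b)]
Write $\rho=2^{-k}$. Assign each label $g\in\mathbb F_2^k$ to $d$ nodes, and color pairs as in Section~\ref{s:lower}. Each nonzero color is a $d$-regular graph with $N$ ordered edges. Draw $s\ne0$ uniformly. Given $s$, draw the colors $v_1,\dots,v_T$ independently from
\[
p_s(v)=\frac{\rho\{1+\kappa\chi_s(v)\}}{1-(1+\kappa)\rho}\le4\rho,\qquad v\ne0.
\]
The vector $z_i=\chi_s(g_i)$ is balanced. By \eqref{eq:nonedge}, its loss at time $t$ is at most $N\{-\log p_s(v_t)+1+O(\rho)\}$.

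For any forecast, let $\bar Q(v)$ be its average over the pairs of color $v$. By Jensen's inequality, its loss is at least $N\{-\log\bar Q(v_t)+\sum_{v\ne0,v_t}\bar Q(v)\}$. Let $\bar p\le4\rho$ be the law of $v_t$ given the earlier colors, and let $H$ denote Shannon entropy. The conditional expected loss is at least
\[
N\sum_{v\ne0}\{-\bar p(v)\log\bar Q(v)+(1-4\rho)\bar Q(v)\}\ge N\{H(\bar p)+1+\log(1-4\rho)\}.
\]
By the chain rule, the expected regret is at least $N\{I(s;v_1,\dots,v_T)-O(\rho T)\}$, where $I$ is mutual information.

For $s'\ne0$, the mean of $\chi_{s'}(v_t)$ under $p_s$ is $\kappa\mathbf 1\{s'=s\}+O(\rho)$. Since $T/\log n\to\infty$, Hoeffding's inequality and a union bound show that the largest empirical mean identifies $s$ with probability tending to one. Fano's inequality then gives
\[
I(s;v_1,\dots,v_T)\ge\{1-o(1)\}\log(2^k-1)=\{1-o(1)\}\log n.
\]
As $\rho T\le1$, this matches part (a).
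\end{proof}

\end{document}
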